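# Convergence Analysis of Iteratively Reweighted Least Squares with Re-estimated Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteratively reweighted least squares (IRLS) algorithm fits robust regression models, and its standard implementations re-estimate the scale of the residuals at every iteration. We determine when this procedure is guaranteed to converge. Consider a loss $\rho$ with bounded derivative $\psi$ and an M-scale with bounded score $\chi$, both mildly regular. The estimates converge on all non-degenerate data if and only if $\chi(u)$ is a linear combination of $\rho(u)$ and $u\psi(u)$. For every other M-scale, and for the median absolute deviation with any such loss, the algorithm fails on an open set of data, even with damping. In particular, the default procedure of widely used software need not converge, and Huber's Proposal 2 is the only bounded M-scale that can always be iterated with the Huber loss.

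## 1 Introduction

The iteratively reweighted least squares (IRLS) algorithm [1], [2] is a basic tool for learning from data with outliers in statistics, machine learning, and computer vision. It gives small weights to observations with large residuals, solves a weighted least squares problem, and repeats. A residual is large only relative to a scale, which is usually unknown. The function `rlm` in R [5] and the class `RLM` in statsmodels [6] therefore recompute the scale at every iteration. By default they start from least squares and combine the Huber loss with the median absolute deviation (MAD) of the residuals from zero.

The estimator is defined as the limit of this iteration, so one needs to know that the limit exists. With a fixed scale, every step decreases the empirical loss. With a re-estimated scale, the loss changes between steps and this argument is lost. Holland and Welsch [2] already noted the lack of a general convergence theory for iterated scale in 1977. As far as we know, guarantees are available only for three special pairings of loss and scale, none of which involves the MAD.

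We settle the question for bounded M-scales and for the MAD. We identify a linear relation between loss and scale, which we call compatibility, and which contains the three known pairings. Under it, IRLS decreases a fixed objective, and the Łojasiewicz inequality gives convergence of the whole sequence, with a rate (Theorem 1). Without it, and always for the MAD, the estimates can stay away from every solution forever (Theorem 2). This failure occurs from the least squares start and survives damping, perturbation of the data, and arbitrarily large i.i.d. samples. Compatibility is thus necessary and sufficient (Theorem 3).

Section 2 defines the algorithm, Section 3 discusses earlier results, and Section 4 recalls the Łojasiewicz property. Section 5 states the theorems, and Section 6 lists remaining questions. All proofs are in the supplementary sections after the references.

## 2 IRLS Algorithm

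Let $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,n$, be the data, and let $r(\beta)=y-X\beta$ be the residual vector. The loss is specified by a weight function $w$ through
$$\psi(u)=u\,w(u),\qquad \rho(u)=\int_0^u\psi(v)\,dv .$$
We call a function on $\mathbb R$ *piecewise analytic* if every compact interval is a finite union of closed intervals, on each of which the function agrees with one that is analytic near that interval.

**Assumption 1.** The function $w\ge0$ is even, continuous, piecewise analytic, and non-increasing on $[0,\infty)$, with $w(0)=1$. The function $\psi$ is bounded and Lipschitz.

This covers the Huber, Tukey biweight, Hampel, Andrews, Welsch, Cauchy, Fair, and log-cosh losses. Since $v\mapsto\rho(\sqrt v)$ has the non-increasing derivative $w(\sqrt v)/2$, it is concave, and so
$$\rho(u')\le\rho(u)+\tfrac12w(u)(u'^2-u^2)\qquad(u,u'\in\mathbb R).\tag{1}$$

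We consider two kinds of scale estimate $S(r)$. The *MAD* is $S(r)=\operatorname{med}_i|r_i|/q$ for a constant $q>0$, usually $0.6745$. An *M-scale* is the solution $s>0$ of
$$\frac1n\sum_{i=1}^n\chi(r_i/s)=\kappa .\tag{2}$$

**Assumption 2.** The function $\chi$ is even, continuous, and piecewise analytic, with $\chi(0)=0$ and $\chi(\infty)=1$. On $[0,\infty)$ it is non-decreasing, and strictly increasing where $\chi<1$. The constant $\kappa$ lies in $(0,1)$.

Let $\Omega\subset\mathbb R^n$ be the open set of vectors with more than $n\kappa$ non-zero entries. For $r\in\Omega$, the left side of (2) decreases from a limit above $\kappa$ to $0$. At a root, some summand lies in $(0,1)$, so the decrease is strict there. Hence $S$ is well defined and continuous on $\Omega$, and $S(\lambda r)=\lambda S(r)$ for $\lambda>0$.

With $w_i(\beta)=w\big(r_i(\beta)/S(r(\beta))\big)$, define
$$F(\beta)=\sum_iw_i(\beta)\,r_i(\beta)\,x_i,\qquad G(\beta)=\sum_iw_i(\beta)\,x_ix_i^\top .$$
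The IRLS algorithm seeks a solution of the estimating equation $F(\beta)=0$ by the update
$$\beta_{t+1}=\beta_t+\eta_t\,G(\beta_t)^{-1}F(\beta_t).\tag{3}$$
The usual, undamped algorithm has $\eta_t=1$, so that $\beta_{t+1}$ is the weighted least squares fit. A *schedule* is any sequence with $\eta_t\in(0,1]$ and $\sum_t\eta_t=\infty$. It may depend on the data and the iterates. The divergence condition excludes forcing convergence merely by stopping.

For the positive result we exclude exact fits, at which the scale collapses to zero.

**Assumption 3.** Every hyperplane through the origin of $\mathbb R^{d+1}$ contains fewer than $n(1-\kappa)$ of the observations $(x_i,y_i)$.

This holds for almost all data when $n(1-\kappa)>d$.

## 3 Related Work

For a fixed scale, (1) makes IRLS a majorize-minimize algorithm; see [3], [4], [10]. Descent alone does not imply that the estimates converge. Yamasaki and Tanaka [11] obtained convergence of the closely related mean shift algorithm for subanalytic kernels from the Łojasiewicz inequality, and noted that their analysis applies to IRLS. Their bandwidth, which corresponds to our scale, is fixed. Other studies let a smoothing or truncation parameter change monotonically [12], [13], [14]. A re-estimated scale can move in both directions and is not covered by them.

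For a re-estimated scale, descent is known in three cases.

- For convex $\rho$ and $\chi\propto u\psi-\rho$, the algorithm minimizes a jointly convex function of coefficients and scale. This is the theory of Huber and Dutter [3, Ch. 7], and it includes Proposal 2.
- For $\chi\propto u\psi$, it increases a likelihood-type objective [7], [8].
- For $\chi\propto\rho$, it decreases the scale itself, which is the basis for computing S-estimates [9].

We are not aware of a necessary condition on the pairing. Non-convergence warnings are familiar to users of the MAD version, but they do not show whether more iterations or smaller steps would help.

The passage from descent to convergence below follows [15], and the rate calculation follows [16], as in [11]. Compatibility is an integrability condition, and conditions of a similar form arise for demand systems with one price aggregator [19], [20]. The planar vector field in our negative result is of FitzHugh's type [21].

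## 4 Preliminaries: Łojasiewicz Property

Globally subanalytic sets include the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. They are closed under Boolean operations, products, and projections [18]. A function is globally subanalytic if its graph is. The class of such functions therefore contains piecewise analytic functions on compact intervals. It is closed under arithmetic, composition, and taking the unique solution of an equation.

**Proposition 1** ([17, Theorem 3.1]). *Let $f$ be $C^1$ and globally subanalytic on a ball centered at $\bar\beta$. There exist $c,\epsilon>0$ and $\theta\in[\frac12,1)$ such that*
$$\|\nabla f(\beta)\|\ge c\,|f(\beta)-f(\bar\beta)|^\theta\qquad\text{whenever }\|\beta-\bar\beta\|<\epsilon.\tag{4}$$

The inequality is trivial at a non-critical point. The restriction $\theta\ge\frac12$ costs nothing, because the exponent can always be increased.

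## 5 Main Results: Convergence Theorems for IRLS Algorithm

### 5.1 Convergence to a Solution

**Definition 1.** An M-scale is *compatible* with the loss if there are $a,b\in\mathbb R$ such that
$$\chi(u)=a\,\rho(u)+b\,u\psi(u)\qquad\text{for all }u.$$

The three cases of Section 3 are $a=-b$, $a=0$, and $b=0$. For a compatible scale and $r\in\Omega$, put $u_i=r_i/S(r)$ and
$$R(r)=\frac1n\sum_i\rho(u_i),\qquad U(r)=\frac1n\sum_iu_i\psi(u_i),\qquad
\Lambda(r)=\begin{cases}S(r)\,U(r)^{-b/a},&a\ne0,\\ S(r)\,e^{bR(r)/\kappa},&a=0.\end{cases}$$
The weighted sum of squares majorizes $\Lambda^2$ in the following sense.

**Proposition 2.** *Under Assumptions 1 and 2, let the scale be compatible. For all $r,r'\in\Omega$, with $u=r/S(r)$, one has $\sum_iw(u_i)r_i'^2>0$ and*
$$\frac{\Lambda(r')^2}{\Lambda(r)^2}\le\frac{\sum_iw(u_i)\,r_i'^2}{\sum_iw(u_i)\,r_i^2}.\tag{5}$$

**Theorem 1** (Convergence guarantee). *Under Assumptions 1–3, let the scale be compatible. For every start and every schedule, the iteration (3) is well defined, satisfies $\sum_t\|\beta_{t+1}-\beta_t\|<\infty$, and converges to a point $\bar\beta$ with $F(\bar\beta)=0$.*

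*The function $f(\beta)=\log\Lambda(r(\beta))$ satisfies (4) at $\bar\beta$ for some $\theta\in[\frac12,1)$. If $\inf_t\eta_t>0$, then $\|\beta_t-\bar\beta\|$ decays exponentially when $\theta=\frac12$, and is $O(t^{-(1-\theta)/(2\theta-1)})$ otherwise.*

The theorem does not require a convex loss or isolated solutions.

### 5.2 Non-convergence

The role of compatibility can be seen from the Jacobian of $F$ at a solution. When it exists, it equals
$$-\sum_i\psi'(u_i)x_ix_i^\top+\frac{\big(\sum_iu_i\psi'(u_i)x_i\big)\big(\sum_i\chi'(u_i)x_i\big)^\top}{\sum_iu_i\chi'(u_i)}.$$
At a solution $\sum_i\psi(u_i)x_i=0$, so compatibility makes the second term symmetric. Otherwise that term can produce a rotation. The next theorem shows that any incompatibility, however small, can be amplified into persistent oscillation.

**Theorem 2** (Non-convergence). *Under Assumption 1, let $S$ be the MAD or an incompatible M-scale satisfying Assumption 2. Let $d=2$. There are a compact set $\mathcal A\subset\mathbb R^2$ and, for arbitrarily large $n$, a non-empty open set of data sets of size $n$ with the following properties.*

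- **(a1)** *On $\mathcal A$, the scale is positive, $G$ is positive definite, and $F$ has no zero.*
- **(a2)** *The least squares estimate lies in the interior of $\mathcal A$.*
- **(a3)** *For every $\beta_0\in\mathcal A$ and every schedule, the sequence (3) stays in $\mathcal A$ and does not converge.*

*There is also a distribution with a smooth, compactly supported density such that, almost surely, the first $m$ i.i.d. draws satisfy (a1)–(a3) for all large $m$.*

By (a1) and (a3), not even an accumulation point solves the estimating equation. The two theorems combine into a characterization.

**Theorem 3** (Corollary of Theorems 1 and 2). *Under Assumptions 1 and 2, the following are equivalent.*

- **(b1)** *The M-scale is compatible with the loss.*
- **(b2)** *The undamped algorithm is well defined and converges for all data satisfying Assumption 3 and all starts.*
- **(b3)** *For $d=2$, all $n>2/(1-\kappa)$, and almost all data, some schedule makes the algorithm converge from the least squares estimate.*

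Table 1 lists the outcome for common losses. For example, Proposal 2 loses its guarantee if its clipping constant differs from that of the Huber loss, or if it is combined with the biweight.

**Table 1.** All scores $\chi$ satisfying Assumption 2 for which convergence is guaranteed. Here $v=u^2/k^2$, $\bar v=\min\{v,1\}$, and $\gamma$ ranges over $[0,\frac12]$. The MAD fails in every row.

| Loss | $w(u)$ | Compatible $\chi(u)$ | Earlier descent result |
|---|---|---|---|
| Huber | $\min\{1,v^{-1/2}\}$ | $\bar v$ (Proposal 2) | [3] |
| Fair | $(1+\sqrt v)^{-1}$ | none | – |
| Cauchy | $(1+v)^{-1}$ | $v/(1+v)$ | [7], [8] |
| Welsch | $e^{-v}$ | $1-(1+2\gamma v)e^{-v}$ | $\gamma=0$ [9] |
| Biweight | $(1-\bar v)^2$ | $1-(1-\bar v)^3-6\gamma\bar v(1-\bar v)^2$ | $\gamma=0$ [9] |

The data sets in Theorem 2 are large. Without damping, the default procedure already fails on a small one.

**Proposition 3.** *Let $d=1$, with no intercept. Take five copies of $(2,0)$, four copies of $(3,0)$, and the points $(6,8)$ and $(10,100)$. With the Huber loss ($k=1.345$) and the MAD ($q=0.6745$), the undamped algorithm started from least squares does not converge.*

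## 6 Conclusion and Future Work

A bounded M-scale can always be re-estimated inside IRLS exactly when its score is a linear combination of $\rho$ and $u\psi$. The MAD has no such guarantee for any loss in our class, and damping does not restore one. A user who needs a guarantee can fix the scale or choose a compatible one.

Several questions remain. Theorem 2 constructs an unfavorable distribution and does not estimate how often the algorithm fails under a well-specified linear model. We have also not classified unbounded scores, scales based on pairwise differences, or algorithms that solve (2) only approximately at each step.

## S1 Proofs of Theorems

### Proof of Proposition 2

If $w(u_i)=0$, then $\psi$ vanishes on $[|u_i|,\infty)$. By compatibility $\chi$ is constant there, so $\chi(u_i)=1$. By (2), this happens for at most $n\kappa$ indices. Since $r'$ has more than $n\kappa$ non-zero entries, $\sum_iw(u_i)r_i'^2>0$. Taking $r'=r$ gives $U(r)>0$. Thus $\Lambda$ is positive, continuous, and homogeneous of degree one on $\Omega$.

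Write $s,R,U$ for the values at $r$ and $s',R',U'$ for those at $r'$. Let $\lambda^2$ be the right side of (5), with $\lambda>0$. Averaging (1) gives, for every $\sigma>0$,
$$\frac1n\sum_i\rho(r_i'/\sigma)\le R+\frac U2\Big(\frac{\lambda^2s^2}{\sigma^2}-1\Big).\tag{S1}$$
Equation (2) reads $aR+bU=aR'+bU'=\kappa$.

**Case $b\le0$.** Since $\chi$ is non-negative and not identically zero, $a>0$. Since $\chi(u)/u^2\to a/2+b$ as $u\to0$, the number $\gamma=-b/a$ lies in $[0,\frac12]$. Substitute $\sigma=s'$ and $R'-R=\gamma(U'-U)$ into (S1). Together with the weighted arithmetic–geometric mean inequality, this gives
$$(U'/U)^{2\gamma}\le2\gamma\,U'/U+1-2\gamma\le\lambda^2s^2/s'^2 .$$
As $\Lambda=SU^\gamma$, this is (5).

**Case $b>0$.** Put $\alpha=-a/b$ and
$$\Phi(r,\sigma)=\frac{\sigma^\alpha}n\sum_i\rho(r_i/\sigma)+\frac\kappa b\int_1^\sigma t^{\alpha-1}dt .$$
Then
$$\partial_\sigma\Phi=\frac{\sigma^{\alpha-1}}b\Big(\kappa-\frac1n\sum_i\chi(r_i/\sigma)\Big),$$
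so $\Phi(r,\cdot)$ is minimized at $S(r)$. The minimum is $(\Lambda(r)^\alpha-\kappa/b)/\alpha$ if $\alpha\ne0$, and $(\kappa/b)\log\Lambda(r)$ if $\alpha=0$. In either case it is a strictly increasing function of $\Lambda(r)$. Inequality (S1) with $\sigma=\lambda s$ yields $\Phi(r'/\lambda,s)\le\Phi(r,s)$. Hence $\Lambda(r'/\lambda)\le\Lambda(r)$, which is (5). ∎

### Proof of Theorem 1

**Descent.** By Assumption 3, $\tau y-X\beta\in\Omega$ for every $(\tau,\beta)\ne0$. Proposition 2 with $r'=Xz$, $z\ne0$, shows that $G(\beta)$ is positive definite for every $\beta$. Homogeneity and compactness of the unit sphere give $\Lambda(r(\beta))\ge c_0(1+\|\beta\|)$ for some $c_0>0$. Thus $K=\{f\le f(\beta_0)\}$ is compact.

Let $E(\beta)=\sum_iw_i(\beta)r_i(\beta)^2>0$. From (5) and $\log(1+x)\le x$,
$$f(\beta+\Delta)-f(\beta)\le\frac{-F(\beta)^\top\Delta+\frac12\Delta^\top G(\beta)\Delta}{E(\beta)}.\tag{S2}$$
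Exchanging $\beta$ and $\beta+\Delta$ gives a lower bound. Since $F,G,E$ are continuous, the two bounds show that $f$ is $C^1$ with $\nabla f=-F/E$.

For $\Delta_t=\beta_{t+1}-\beta_t$, inequality (S2) gives
$$f(\beta_t)-f(\beta_{t+1})\ge\frac{\eta_t\,F^\top G^{-1}F}{2E},$$
with the right side evaluated at $\beta_t$. The iterates therefore stay in $K$. On $K$, both $E$ and the eigenvalues of $G$ lie between positive constants. Hence, for some $c_1>0$,
$$f(\beta_t)-f(\beta_{t+1})\ge c_1\max\big\{\eta_t\|\nabla f(\beta_t)\|^2,\ \|\nabla f(\beta_t)\|\,\|\Delta_t\|\big\}.\tag{S3}$$

**Łojasiewicz property.** On a closed ball, $S(r(\beta))$ and $U(r(\beta))$ range over compact subsets of $(0,\infty)$. Thus $\chi$, $\rho$, $\psi$, and $\log$ are evaluated only on compact intervals on which they are piecewise analytic. The closure properties in Section 4 show that $S\circ r$, and then $f$, is globally subanalytic on the ball. Proposition 1 therefore applies at any accumulation point $\bar\beta$.

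**Convergence.** The numbers $e_t=f(\beta_t)-f(\bar\beta)$ decrease to $0$. If some $e_t=0$, then (S3) gives $F(\beta_t)=0$, and the sequence is constant from then on. Otherwise, whenever $\|\beta_t-\bar\beta\|<\epsilon$, concavity, (S3), and (4) give
$$e_t^{1-\theta}-e_{t+1}^{1-\theta}\ge(1-\theta)e_t^{-\theta}(e_t-e_{t+1})\ge c_2\|\Delta_t\|\tag{S4}$$
with $c_2=(1-\theta)cc_1$.

Choose $T$ with $\|\beta_T-\bar\beta\|+e_T^{1-\theta}/c_2<\epsilon$. Summing (S4) shows inductively that all later iterates stay within distance $\epsilon$ of $\bar\beta$. Consequently,
$$\sum_{j\ge t}\|\Delta_j\|\le e_t^{1-\theta}/c_2\qquad(t\ge T).\tag{S5}$$
The trajectory has finite length and converges to $\bar\beta$. By (S3), $\sum_t\eta_t\|\nabla f(\beta_t)\|^2<\infty$. Since $\sum_t\eta_t=\infty$, we conclude that $F(\bar\beta)=0$.

**Rate.** If $\inf_t\eta_t>0$, then (S3) and (4) give $e_t-e_{t+1}\ge c_3e_t^{2\theta}$ for $t\ge T$ and some $c_3>0$. For $\theta=\frac12$, this is exponential decay. For $\theta>\frac12$, convexity gives $e_{t+1}^{1-2\theta}-e_t^{1-2\theta}\ge(2\theta-1)c_3$, so $e_t=O(t^{-1/(2\theta-1)})$. Inserting these bounds in (S5) completes the proof. ∎

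### Technical Lemmas for Theorem 2

The data will consist of two parts. A large group of observations with small covariates determines the scale and produces a rotation (Lemmas S1 and S2). A fixed list of further observations shapes the resulting vector field so that it traps the iterates in an annulus (Lemmas S3 and S4).

Call $u>0$ *regular* if $w$ is analytic near $u$ and, in addition, $\chi$ is analytic near $u$ (M-scale) or $u\ne q$ (MAD). A bounded interval contains only finitely many other points. One of two cases holds.

- **(N)** $\psi'(u)<0$ at some regular $u$. Then $w(u)>0$, since otherwise $u$ would minimize $\psi$ on $(0,\infty)$.
- **(C)** $\psi$ is non-decreasing and has a finite positive limit.

In case (C), $\psi'$ and $\chi'$ are non-negative and integrable on $(0,\infty)$. Hence there are regular points $v_j\to\infty$ with
$$v_j\psi'(v_j)\to0,\qquad v_j\chi'(v_j)\to0,\qquad \psi'(v_j)/w(v_j)\to0.\tag{S6}$$
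The third limit follows from the first. The second is omitted for the MAD.

A *background* consists of finitely many regular points $u_k$ (repetitions allowed), weights $p_k>0$, and vectors $\xi_k,\zeta\in\mathbb R^2$. We require $\sum_kp_k\psi(u_k)\xi_k=0$ and the following condition on the scale.

- For an M-scale,
$$\sum_kp_k(\chi(u_k)-\kappa)=0,\qquad D:=\sum_kp_ku_k\chi'(u_k)>0,\qquad \zeta=\frac1D\sum_kp_k\chi'(u_k)\xi_k .$$
- For the MAD, the points below $q$ and those above $q$ have equal total weight, and $\zeta$ is arbitrary.

To a background we associate
$$H_0=\sum_kp_k\psi'(u_k)\,\xi_k(\xi_k-u_k\zeta)^\top,\qquad G_0=\sum_kp_kw(u_k)\,\xi_k\xi_k^\top .$$
Its data set $\mathcal B_N$ contains $\lfloor Np_k\rfloor$ copies of $(\xi_k/\sqrt N,\,u_k)$ for each $k$. For the MAD, it also contains $\lfloor N^{1/3}\rfloor$ or $\lfloor N^{1/3}\rfloor+1$ copies of $(q\zeta/\sqrt N,\,q)$, which we call anchors.

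For a finite list $\mathcal L$ of observations, define its contributions at unit scale by
$$F_{\mathcal L}(\beta)=\sum_{(x,y)\in\mathcal L}\psi(y-x^\top\beta)\,x,\qquad G_{\mathcal L}(\beta)=\sum_{(x,y)\in\mathcal L}w(y-x^\top\beta)\,xx^\top .$$

**Lemma S1.** *Fix a background and a list $\mathcal L$. Let the data consist of $\mathcal B_N$, $\mathcal L$, and one more observation $(x_*,y_*)$. As $N\to\infty$ and $x_*\to0$,*
$$S(r(\beta))\to1,\qquad F(\beta)\to-H_0\beta+F_{\mathcal L}(\beta),\qquad G(\beta)\to G_0+G_{\mathcal L}(\beta),$$
*uniformly for $\beta$ in a compact set and $y_*\in\mathbb R$.*

*Proof.* We first show that, uniformly,
$$s:=S(r(\beta))=1-\zeta^\top\beta/\sqrt N+O(1/N).\tag{S7}$$
For the MAD, the numbers of absolute residuals below and above that of the anchors differ by $O(1)$. The number of anchors tends to infinity, so they supply the median. Thus (S7) holds without a remainder.

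For an M-scale, $\chi$ is bounded, so the scale equation divided by $N$ reads
$$\sum_kp_k\Big\{\chi\Big(\frac{u_k-\xi_k^\top\beta/\sqrt N}s\Big)-\kappa\Big\}+O(1/N)=0 .$$
For $|s-1|=O(N^{-1/2})$, the left side equals $-D(s-1+\zeta^\top\beta/\sqrt N)+O(1/N)$. It therefore changes sign between the points $1-\zeta^\top\beta/\sqrt N\pm C/N$ for a large constant $C$. This shows that $r(\beta)\in\Omega$ and proves (S7).

The standardized residual of group $k$ is now $u_k-(\xi_k-u_k\zeta)^\top\beta/\sqrt N+O(1/N)$. By Taylor expansion, these groups contribute
$$s\Big\{\sqrt N\sum_kp_k\psi(u_k)\xi_k-H_0\beta+O(N^{-1/2})\Big\}$$
to $F$, and the first sum is zero. Their contribution to $G$ tends to $G_0$. The anchors contribute $O(N^{-1/6})$ to both. The last observation contributes $O(\|x_*\|)$, because $\psi$ and $w$ are bounded. The contributions of $\mathcal L$ converge because $s\to1$. ∎

**Lemma S2.** *For the MAD or an incompatible M-scale, there is a background with*
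$$H_0=\begin{pmatrix}h_1&-1\\1&h_2\end{pmatrix},\qquad h_1<0 .$$

*Proof.* It suffices to find a non-symmetric $H_0$ with $(H_0)_{11}<0$. Indeed, applying an invertible matrix $T$ to all $\xi_k$ and to $\zeta$ gives a background with matrix $TH_0T^\top$. Adding a multiple of the first coordinate to the second makes the off-diagonal entries opposite, and rescaling the second coordinate gives the stated form.

The functions $\psi$ and $u\psi'$ are linearly independent on the regular points. Otherwise $\psi$ would be a power function on $(0,\infty)$, and $w(0)=1$ would force $\psi(u)=u$, which is unbounded. Given points $u_k$ and weights $p_k$, define for real vectors $z=(z_k)$
$$L_0(z)=\sum_kp_k\psi(u_k)z_k,\qquad L_1(z)=\sum_kp_ku_k\psi'(u_k)z_k .$$

**The MAD.** Choose finitely many regular points on which $\psi$ and $u\psi'$ are independent, including points on both sides of $q$, and choose balanced weights. Take $z$ with $L_0(z)=0$ and $L_1(z)=1$. Put $\xi_k=(z_k,0)^\top$ and $\zeta=(\zeta_1,1)^\top$. Then $(H_0)_{12}=-1$ and $(H_0)_{21}=0$. Moreover, $(H_0)_{11}=\sum_kp_k\psi'(u_k)z_k^2-\zeta_1$, which is negative for large $\zeta_1$.

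**An incompatible M-scale.** The functions $\psi,u\psi',\chi'$ are independent, because $\chi'=a'\psi+bu\psi'$ would integrate to $\chi=(a'-b)\rho+bu\psi$. Choose finitely many regular points on which they are independent, including one with $\chi<\kappa$ and one with $\chi>\kappa$. Positive weights with $\sum_kp_k(\chi(u_k)-\kappa)=0$ then exist, and $D>0$. Put
$$L_2(z)=\frac1D\sum_kp_k\chi'(u_k)z_k,\qquad Q(z)=\sum_kp_k\psi'(u_k)z_k^2-L_1(z)L_2(z).$$
The functionals $L_0,L_1,L_2$ are independent, and they remain so if points are added or weights are changed.

For $z,z'\in\ker L_0$, the vectors $\xi_k=(z_k,z_k')^\top$ give a background with
$$(H_0)_{11}=Q(z),\qquad (H_0)_{21}-(H_0)_{12}=L_1(z)L_2(z')-L_1(z')L_2(z).$$
It is enough to find $z\in\ker L_0$ with $Q(z)<0$. The map $(L_1,L_2)$ sends $\ker L_0$ onto $\mathbb R^2$. Hence a small perturbation of $z$ makes $(L_1(z),L_2(z))\ne0$, and a suitable $z'$ then makes $H_0$ non-symmetric.

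In case (N), include twice a point with $\psi'<0$, as $u_1=u_2$. Take $z_1=1/p_1$, $z_2=-1/p_2$, and all other entries zero. Then $L_0(z)=L_1(z)=0$ and $Q(z)<0$.

In case (C), consider the vector $u=(u_k)$. Since $L_2(u)=1$, we have $Q(u)=0$. The differential of $Q$ at $u$ is $L_1-L_1(u)L_2$, which is non-zero by independence. Hence $Q(z)<0$ for some $z$.

To enforce $L_0=0$, add the point $v_j$ from (S6) with a small weight $p>0$. Restore the balance of $\chi-\kappa$ by increasing the weight of an old point with $\chi<\kappa$ by $O(p)$. Fix $p$ so small that $Q(z)$, computed on the old points with the adjusted weights, is bounded above by a negative constant uniformly in $j$. Choose the new coordinate of $z$ so that $L_0=0$. This coordinate stays bounded as $j\to\infty$, because $\psi(v_j)$ has a positive limit. By (S6), the contributions of the new point to $\sum p\psi'z^2$, $L_1$, $D$, and $DL_2$ all tend to zero. Thus $Q<0$ for large $j$. ∎

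Let $\mathcal C$ be the closure of the set of pairs $(F_{\mathcal L},G_{\mathcal L})$ under locally uniform convergence. It is closed under addition. In the next two lemmas, write $\beta=(\beta^{(1)},\beta^{(2)})^\top$ and $\mathbf e=(1,0)^\top$.

**Lemma S3.** *The set $\mathcal C$ contains the following pairs.*

1. *$(-P\beta,P)$ and $(0,P)$, for every positive semidefinite matrix $P$.*
2. *For every $\varepsilon>0$, a pair $(-g(\beta^{(1)})\mathbf e,\,W(\beta))$, where $g$ is odd, non-negative on $[0,\infty)$, and satisfies $0\le g'(0)\le\varepsilon/2$ and $g(t)\ge2\varepsilon t$ on $[t_0,3t_0]$ for some $t_0>0$.*

*Proof.* Let $u$ be regular or zero. Take $m$ copies of each of $(x/\sqrt{2m},\pm u)$ and let $m\to\infty$. The limit pair is $(-\psi'(u)xx^\top\beta,\ w(u)xx^\top)$. Adding such pairs gives
$$(-\psi'(u)P\beta,\ w(u)P)\in\mathcal C\tag{S8}$$
for every positive semidefinite $P$. The choice $u=0$ gives $(-P\beta,P)$.

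In case (N), take $\psi'(u)<0$ in (S8) and add $(-|\psi'(u)|P\beta,|\psi'(u)|P)$. Rescaling $P$ gives $(0,P)$. In case (C), use $u=v_j$ and the matrix $P/w(v_j)$ in (S8), and let $j\to\infty$.

For the second claim, let $\mu=-\inf\psi'$, with the infimum taken over regular points. Then $0<\mu<\infty$ in case (N), and $\mu=0$ in case (C). For a regular $u$, put
$$g_0(t)=\psi(u+t)-\psi(u-t)+2\mu t .$$
This function is odd and non-negative on $[0,\infty)$, and $g_0'(0)=2(\psi'(u)+\mu)$. We choose $u$ and $\ell>0$ such that $g_0(t)\ge\ell t$ on $[u,3u]$ and $g_0'(0)\le\ell/4$.

- In case (N), take $\ell=2\mu$ and $\psi'(u)$ close to $-\mu$. The lower bound holds because $\psi(u+t)\ge0\ge\psi(u-t)$ for $t\ge u$.
- In case (C), we have $g_0(t)\ge\psi(u)\ge w(u)t/3$ on $[u,3u]$. Take $\ell=w(u)/3$ and $u=v_j$ with $j$ large.

Set $\tau=\sqrt{2\varepsilon/\ell}$, $g(t)=\tau g_0(\tau t)$, and $t_0=u/\tau$. Then $g$ has the required properties. It is produced by the two observations $(\tau\mathbf e,\pm u)$ together with the pair $(-P\beta,P)$ for $P=2\mu\tau^2\mathbf e\mathbf e^\top$. ∎

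**Lemma S4.** *Let $\varepsilon,\delta>0$ satisfy $\varepsilon\delta<1$. Let $\nu=4\delta/\varepsilon$, take $g$ from Lemma S3, and define*
$$V(\beta)=\Big(\varepsilon\beta^{(1)}+\beta^{(2)}-g(\beta^{(1)}),\ -\frac{\beta^{(1)}+\delta\beta^{(2)}}\nu\Big)^{\!\top}.$$
*There are a compact set $\mathcal A$ with non-empty interior and constants $\epsilon_0,h_0>0$ with the following property. If $\beta\in\mathcal A$ and $\|z-V(\beta)\|\le\epsilon_0$, then $z\ne0$ and $\beta+hz\in\mathcal A$ for all $h\in[0,h_0]$.*

*Proof.* A zero of $V$ satisfies $g(\beta^{(1)})=(\varepsilon-1/\delta)\beta^{(1)}$. The sign of $g$ then forces $\beta=0$.

The Jacobian at $0$ has trace $\varepsilon-g'(0)-\varepsilon/4>0$ and determinant $\{1-\delta(\varepsilon-g'(0))\}/\nu>0$. Both eigenvalues have positive real part. By Lyapunov's theorem, there is a positive definite quadratic form $q_1$ with $\nabla q_1^\top V>0$ on a punctured neighborhood of $0$.

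Let $q_2(\beta)=(\beta^{(1)})^2+\nu(\beta^{(2)})^2$. On the ellipse $q_2=9t_0^2$, writing $t=|\beta^{(1)}|\le3t_0$, we have
$$\tfrac12\nabla q_2^\top V=\tfrac54\varepsilon t^2-\tfrac94\varepsilon t_0^2-t\,g(t)<0 .$$
For $t\le t_0$ this follows from $g(t)\ge0$, and for $t\ge t_0$ from $g(t)\ge2\varepsilon t$.

Take $\mathcal A=\{q_1\ge c,\ q_2\le9t_0^2\}$ with $c>0$ small. By compactness, if $\epsilon_0$ is small, every admissible $z$ is non-zero. Moreover, $\nabla q_1^\top z$ is uniformly positive near the inner boundary, and $\nabla q_2^\top z$ is uniformly negative near the outer boundary. Since $q_i(\beta+hz)=q_i(\beta)+h\nabla q_i^\top z+O(h^2)$, small steps preserve each constraint near its boundary. Away from that boundary, small steps cannot reach it. ∎

### Proof of Theorem 2

**Construction.** Take the background of Lemma S2. Choose $\delta>\max\{h_2,0\}$ and $0<\varepsilon<\min\{-h_1,1/\delta\}$. Then $P=\operatorname{diag}(-\varepsilon-h_1,\ \delta-h_2)$ is positive definite, and
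$$H_0+P=\begin{pmatrix}-\varepsilon&-1\\1&\delta\end{pmatrix}.$$
Take $g,W$ from Lemma S3 and $\nu,V,\mathcal A,\epsilon_0,h_0$ from Lemma S4. For $M>0$, the pair
$$F_\infty(\beta)=-(H_0+P)\beta-g(\beta^{(1)})\mathbf e,\qquad G_\infty(\beta)=G_0+P+W(\beta)+M\operatorname{diag}(1,\nu)$$
is the sum of $(-H_0\beta,G_0)$ and an element of $\mathcal C$. As $M\to\infty$, $MG_\infty^{-1}F_\infty\to V$ uniformly on $\mathcal A$. Fix $M\ge1/h_0$ for which the error is below $\epsilon_0/2$.

Approximate the element of $\mathcal C$ by a finite list $\mathcal L$, and apply Lemma S1. For all large $N$, all small $x_*$, and all $y_*$, the scale is positive on $\mathcal A$, the matrix $G$ is positive definite there, and
$$\max_{\beta\in\mathcal A}\big\|M\,G(\beta)^{-1}F(\beta)-V(\beta)\big\|<\epsilon_0 .\tag{S9}$$
Fix such an $N$. For the MAD, choose the number of anchors so that $n$ is odd.

**Properties (a1) and (a3).** By (S9) and Lemma S4, $F$ has no zero on $\mathcal A$. The same lemma with $h=\eta_t/M$ shows that (3) preserves $\mathcal A$.

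Suppose that $\beta_t\to\bar\beta$. Then $\bar\beta\in\mathcal A$, so $z=G(\bar\beta)^{-1}F(\bar\beta)\ne0$. By continuity, $z^\top(\beta_{t+1}-\beta_t)\ge\eta_t\|z\|^2/2$ for large $t$. Since $\sum_t\eta_t=\infty$, this contradicts the boundedness of the sequence.

**Property (a2).** Let $X,y$ denote the data without $(x_*,y_*)$. Taking $x_*=0$ and using $w\le1$ shows that $X^\top X\succeq G\succ0$. Pick $\beta^\circ$ in the interior of $\mathcal A$, and set
$$x_*=(X^\top X\beta^\circ-X^\top y)/y_* .$$
As $y_*\to\infty$, we have $x_*\to0$. The least squares estimate is $(X^\top X+x_*x_*^\top)^{-1}X^\top X\beta^\circ$, which tends to $\beta^\circ$. Fix a sufficiently large $y_*$.

**Openness.** The scale, $F$, $G$, and the least squares estimate are continuous in $\beta$ and the data near the configuration just constructed. Since $\mathcal A$ is compact, positivity of the scale and of $G$, inequality (S9), and (a2) persist on a neighborhood of this data set.

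**Sampling.** Draw one of the $n$ constructed observations uniformly, and add independent noise with a smooth density supported in a ball of radius $\varrho$. Almost surely, the fraction of the first $m$ draws coming from each observation tends to $1/n$. Uniformly on $\mathcal A$, each residual differs from that of its parent observation by $O(\varrho)$.

For the MAD, any $(n+1)/2$ parents eventually account for more than half of the sample. The median therefore changes by $O(\varrho)$, uniformly on $\mathcal A$.

For an M-scale, fix a small $\sigma>0$. At $s=S(r(\beta))\pm\sigma$, the original left side of (2) differs from $\kappa$ with opposite signs, by a margin that is uniform on $\mathcal A$. For small $\varrho$ and large $m$, these signs persist in the sample. The sample scale is therefore uniformly within $\sigma$ of the original one.

It follows that, for small $\varrho$ and all large $m$, the sample quantities $F/m$ and $G/m$ are uniformly as close as desired to the original $F/n$ and $G/n$. The same holds for the least squares estimate. The normalization cancels in $G^{-1}F$, so (S9) and (a2) hold for the sample. Properties (a1) and (a3) follow as above. ∎

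### Proof of Theorem 3

Theorem 1 shows that (b1) implies (b2). For $d=2$ and almost all data, any three observations are linearly independent. Assumption 3 then holds when $n(1-\kappa)>2$, so (b2) implies (b3). If (b1) fails, the open set in Theorem 2 has positive measure, so (b3) fails. ∎

### Proof of Proposition 3

Let $c=1.345/0.6745=1.9940\ldots$ and $\beta\in[0.95,5.5]$. The median absolute residual $m(\beta)$ is the middle value of $2\beta$, $|8-6\beta|$, and $3\beta$. The first ten absolute residuals are at most $c\,m(\beta)$, and the last one is larger. The update is therefore
$$T(\beta)=\frac{48+1000\,\omega}{92+100\,\omega},\qquad \omega=\frac{c\,m(\beta)}{100-10\beta}.$$

The map $T$ is strictly decreasing on $[0.95,1]$, where $m=8-6\beta$. It is strictly increasing on $[1,1.02]$, where $m=2\beta$. Its endpoint values are
$$T(0.95)=1.016\ldots,\qquad T(1)=0.957\ldots,\qquad T(1.02)=0.966\ldots$$
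Thus $I=[0.95,1.02]$ is invariant. Its only fixed point is $\beta^*=(48+80c)/(92+60c)=0.9805\ldots$, and $\beta^*$ has no other preimage in $I$. Since $T'(\beta^*)=-1.18\ldots$, an orbit can converge to $\beta^*$ only by reaching it exactly. Hence no orbit starting in $I\setminus\{\beta^*\}$ converges.

From the least squares estimate $\beta_0=1048/192$, the next ten iterates are, to three decimals,
$$4.680,\ 3.970,\ 3.363,\ 2.871,\ 2.489,\ 2.102,\ 1.586,\ 1.238,\ 1.069,\ 0.989 .$$
The last of these lies in $I\setminus\{\beta^*\}$. ∎

## S2 Supplement to Table 1

**Convex losses.** Both $\rho(u)/u$ and $\psi(u)$ tend to the same positive limit as $u\to\infty$. Boundedness of $\chi$ therefore forces $a=-b$. For the Huber loss, $u\psi-\rho=k^2\bar v/2$. For the Fair loss, $u\psi-\rho$ grows logarithmically, so no compatible score is bounded.

**Cauchy loss.** Here $\rho$ is unbounded and $u\psi=k^2v/(1+v)$ is bounded. Hence $a=0$.

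**Welsch and biweight losses.** Here $\rho$ is bounded and $u\psi\to0$. The normalization $\chi(\infty)=1$ gives $\chi=(\rho-\gamma u\psi)/\rho(\infty)$ for some $\gamma\in\mathbb R$, which yields the tabulated expressions. Their derivatives with respect to $v$ are, respectively,
$$e^{-v}(1-2\gamma+2\gamma v)\quad(v>0),\qquad 3(1-v)\{(1-2\gamma)(1-v)+4\gamma v\}\quad(0<v<1).$$
Each is positive throughout its range exactly when $0\le\gamma\le\frac12$.
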